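# On computational limits for estimating Gaussian mixture densities with unknown covariances in the plane, with application to Gaussian denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fixed dimension, a mixture of $k$ Gaussians can be estimated from $n$ observations with total variation error $\sqrt{k/n}$, up to logarithmic factors. This rate is attained efficiently on the line, and by convex likelihood maximization for location mixtures. We prove two lower bounds for unrestricted covariance matrices, both valid already in the plane. Let $k=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$. Assume that the rounded subset-product function of Banerjee, Peikert and Rosen, taken with polynomial modulus, is subexponentially unpredictable. Then every polynomial-time estimator, proper or not, misses the rate by more than any power of $\log n$ for infinitely many $n$. Without any assumption, every statistical query estimator making quasi-polynomially many queries misses it by a factor $\exp\{(\log n)^\lambda\}$, for every $\lambda<1$. In contrast, for diagonal covariances with polynomially bounded parameters, the rate is attained up to logarithmic factors in both models of computation. Under the same cryptographic assumption, we also obtain a gap for denoising sparse combinations of spikes and sinusoids.

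## 1. Introduction

This paper concerns the accuracy with which an efficient procedure can estimate a Gaussian mixture density when the dimension is fixed, the number of components is large, and the covariance matrices are unknown.

Let $\mathcal G_k$ be the class of densities on $\mathbb R^d$ of the form
$$
f(x)=\sum_{j=1}^k w_j\,\phi_d(x;\mu_j,\Sigma_j),
$$
where $\phi_d(\cdot;\mu,\Sigma)$ is the $N(\mu,\Sigma)$ density and $(w_j)$ is a probability vector. We require that each $\mu_j\in[-n,n]^d$ and that the eigenvalues of each $\Sigma_j$ lie in $[n^{-2},n^2]$. These bounds only strengthen our lower bounds. Let $\mathcal G_k^{\rm diag}$ be the subclass in which every $\Sigma_j$ is diagonal. We observe independent $X_1,\dots,X_n\sim f$ and use the loss $\|\hat f-f\|_1$, which is twice the total variation distance.

The statistical problem is well understood. The class $\mathcal G_k$ has an $n^{-1}$-cover in $L^1$ of size $n^{C_dk}$, so a minimum distance estimator has risk at most $C_d\sqrt{k\log n/n}$ (Devroye and Lugosi, 2001). See Ashtiani et al. (2020) for unbounded parameters. These estimators take time exponential in $k$.

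Saha and Guntuboyina (2020) showed that exhaustive search is unnecessary for location mixtures. The nonparametric maximum likelihood estimator (NPMLE) solves a convex problem and has squared Hellinger risk at most $C_d(k/n)(\log n)^{d+1}$. For general covariances, their Theorem 2.5 gives the bound
$$
C_d\,\frac kn\Big(\frac{\sigma_{\max}}{\sigma_{\min}}\Big)^{d}(\log n)^{d+1},\tag{1.1}
$$
where $\sigma_{\min}^2$ and $\sigma_{\max}^2$ bound the eigenvalues of all the $\Sigma_j$. The ratio in (1.1) is statistically unnecessary. An efficient method that removed it would be a nearly optimal replacement for the EM algorithm in low-dimensional density estimation.

When $d=1$, such methods exist. Chan et al. (2014) and Acharya et al. (2017) attain the rate by fitting piecewise polynomials, and Compton and Li (2026) treat the Hellinger distance. We give evidence that no such method exists when $d=2$, even for the less demanding total variation loss.

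Our first result, Theorem 2.1, covers all polynomial-time estimators and rests on a cryptographic hypothesis. Our second, Theorem 2.2, is unconditional and covers statistical query estimators. Theorem 2.3 shows that neither lower bound holds for $\mathcal G_k^{\rm diag}$, in any fixed dimension. A large ratio $\sigma_{\max}/\sigma_{\min}$ is therefore not by itself the obstacle. The difficulty comes from elongated components with many different orientations.

The published lower bounds for Gaussian mixture density estimation that we know of need a growing dimension. They include the statistical query bound of Diakonikolas, Kane and Stewart (2017) and the lattice-based bounds of Bruna et al. (2021) and Gupte, Vafa and Vaikuntanathan (2022). Their hard instances hide a direction. That cannot work in the plane, where one can list all candidate components in polynomial time.

Our instances hide a cancellation instead. We superpose thin Gaussian ridges, which add up to a trigonometric polynomial, and small round Gaussians, which cancel its large values. The remainder is a pattern of signs on a grid with many more than $k$ cells, and it can be made to look random. Using pseudorandomness against distribution learning goes back to Kearns et al. (1994). The new step is to realize such a pattern with far fewer planar Gaussians than it has cells.

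Section 2 states the results on density estimation, and Section 3 gives the application to denoising. Section 4 describes the construction. Complete proofs are in Appendices A–D.

## 2. Total Variation Accuracy of Efficient Estimators

An estimator may be randomized and may know $k$. It need not return a Gaussian mixture. We call it *polynomial-time* if it runs in time $n^{O(1)}$ and returns an $n^{O(1)}$-time program that either evaluates an integrable function $\hat f$ or samples from a density $\hat f$.

We first state the hypothesis. Fix $\gamma\in(0,1)$. For an integer $m$, let $\kappa$ be the largest power of two not exceeding $m^{2-\gamma}$, and let $q$ be the least prime congruent to $1$ modulo $2\kappa$. By Linnik's theorem, $q\le\kappa^{O(1)}$. Let $a,s_1,\dots,s_m$ be independent uniform units of the ring $\mathbb F_q[Z]/(Z^\kappa+1)$. For $x\in\{0,1\}^m$, set
$$
F(x)=\begin{cases}+1&\text{if the constant coefficient of }a\prod_{i}s_i^{x_i}\text{ lies in }[0,q/2),\\-1&\text{otherwise.}\end{cases}\tag{2.1}
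$$

**Hypothesis $\mathsf H(\gamma)$.** *No randomized algorithm with running time $2^{O(m)}$ and oracle access to $F$ can, for all large $m$ and with probability at least $3/4$, output an unqueried point $x$ together with $F(x)$.*

Rounded subset products were introduced by Banerjee, Peikert and Rosen (2012). They proved pseudorandomness from ring-LWE for short $s_i$ and a modulus exponential in $m$. The version with uniform units and a small modulus underlies the SPRING family of Banerjee et al. (2014). Hypothesis $\mathsf H(\gamma)$ is our asymptotic formulation of the unpredictability of one output bit of that version.

The hypothesis is not known to follow from ring-LWE. It concerns attacks running in time $\exp\{O(\kappa^{1/(2-\gamma)})\}$, which for small $\gamma$ is little more than $\exp(\sqrt\kappa)$. We know of no attack in this range.

**Theorem 2.1.** *Assume $\mathsf H(\gamma)$ for some $\gamma\in(0,1)$. Fix $d\ge2$, $\alpha\in(0,1)$ and $\lambda\in(0,\gamma)$, and let $k=\lfloor n^\alpha\rfloor$. Then every polynomial-time estimator satisfies*
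$$
\sup_{f\in\mathcal G_k}\mathbb E\|\hat f-f\|_1\ \ge\ \sqrt{\frac kn}\,\exp\{(\log n)^\lambda\}\tag{2.2}
$$
*for infinitely many $n$.*

Thus, under the hypothesis, no polynomial-time algorithm learns planar mixtures to accuracy $\epsilon$ from $k\,\epsilon^{-2}\,\mathrm{polylog}(k/\epsilon)$ observations. Total variation is bounded by the Hellinger distance. Hence no polynomial-time density estimator satisfies (1.1) with $(\sigma_{\max}/\sigma_{\min})^d$ replaced by a power of its logarithm, even at the cost of further powers of $\log n$. The proof works for any unpredictable function of the form in Definition 4.1, of which (2.1) is one example.

The next result needs no hypothesis. A *statistical query estimator* sees $f$ only through the oracle $\mathrm{VSTAT}(n)$ of Feldman et al. (2017). Given $h:\mathbb R^d\to[0,1]$ with mean $\mu=\int hf$, this oracle returns some number within
$$
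\max\Big\{\frac1n,\sqrt{\frac{\mu(1-\mu)}n}\Big\}
$$
of $\mu$. This is the accuracy of an average of $n$ observations. Queries may be adaptive, and computation between them is unrestricted.

**Theorem 2.2.** *Fix $d\ge2$, $\alpha,\lambda\in(0,1)$ and $A\ge1$, and let $k=\lfloor n^\alpha\rfloor$. For all large $n$, the following holds. For every statistical query estimator making at most $\exp\{(\log n)^A\}$ queries, there are $f\in\mathcal G_k$ and a valid $\mathrm{VSTAT}(n)$ oracle for $f$ such that*
$$
\mathbb E\|\hat f-f\|_1\ge\sqrt{\frac kn}\,\exp\{(\log n)^\lambda\}.
$$

With unlimited queries, the minimum distance estimator can be run in this model. The obstruction in Theorem 2.2 is therefore computational. It disappears when the axes of the components are aligned.

**Theorem 2.3.** *For each fixed $d\ge1$ there is a polynomial-time estimator, not using $k$, such that for all $n\ge2$ and $1\le k\le n$,*
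$$
\sup_{f\in\mathcal G_k^{\rm diag}}\mathbb E\|\hat f-f\|_1\le C_d\sqrt{\frac kn}\,(\log n)^{5d+2}.
$$
*The same bound is attained with $n^{O(1)}$ queries to $\mathrm{VSTAT}(n)$.*

For comparison, the algorithm of Bhaskara, Suresh and Zadimoghaddam (2015) for axis-aligned mixtures returns a mixture but uses of order $k/\epsilon^6$ observations. Our estimator thresholds tensor products of the multiwavelets of Alpert (1993). It combines familiar ideas from Neumann (2000) and Reynaud-Bouret, Rivoirard and Tuleau-Malot (2011), and we include it to locate the source of the hardness.

The gaps in Theorems 2.1 and 2.2 exceed every power of $\log n$ but are $n^{o(1)}$. We do not prove a gap polynomial in $n$.

## 3. Application to Gaussian Denoising

Suppose that we observe $V\sim N(\theta,I_M)$. Consider the dictionary consisting of the $M$ coordinate vectors and the vectors $(\cos(2\pi jv/M))_{v<M}$ and $(\sin(2\pi jv/M))_{v<M}$ for integers $j$. Let $\Theta_{M,s}$ be the set of linear combinations of at most $s$ of its elements.

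Best subset selection has risk $\mathbb E\|\hat\theta-\theta\|^2\le Cs\log M$ on $\Theta_{M,s}$ (Birgé and Massart, 2001). This dictionary is the standard example of incoherence, and $\ell_1$ methods are effective for it when $s\ll\sqrt M$ (Donoho and Huo, 2001). For larger $s$ we have the following.

**Theorem 3.1.** *Assume $\mathsf H(\gamma)$ and let $0<\lambda<\gamma$. No estimator computable in time $M^{O(1)}$, even one given $s$, satisfies*
$$
\sup_{\theta\in\Theta_{M,s}}\mathbb E\|\hat\theta-\theta\|^2\le s\,\exp\{(\log M)^\lambda\}
$$
*for all large $M$ and all $1\le s\le M$.*

The hard instances have $s=M^{1-o(1)}$. Zhang, Wainwright and Jordan (2014) proved a computational gap for sparse regression using a specially constructed design and estimators with sparse output. Here the design is classical and the estimator is unrestricted.

## 4. Proof Ideas

Fix $\alpha\in(0,1)$ and $0<\lambda<\beta<\gamma<1$. Put
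$$
\ell=\log n,\qquad m=\lceil\log_2n\rceil,\qquad k=\lfloor n^\alpha\rfloor,\qquad \Lambda=\exp(\ell^\beta).
$$
Throughout the proofs, $n$ is large and constants may depend on the fixed parameters. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.

### 4.1. A sign pattern on a grid

Let $p_1<p_2<\cdots$ be the primes, and let $r$ be the largest integer with $M:=p_1\cdots p_r\le k\Lambda$. Chebyshev's estimates give
$$
p_{r+1}\le C\ell,\qquad r=o(\ell),\qquad k\Lambda/(C\ell)\le M\le k\Lambda.\tag{4.1}
$$
Let $L_1$ and $L_2$ be the products of the $p_i$, $i\le r$, with odd and even index respectively. Define
$$
B=\{u\in\mathbb Z^2:-L_j/2<u_j\le L_j/2,\ j=1,2\}.
$$
Set $z_i(u)=u_1\bmod p_i$ for odd $i$, and $z_i(u)=u_2\bmod p_i$ for even $i$. By the Chinese remainder theorem, $u\mapsto z(u)$ identifies $B$ with the group $\prod_i\mathbb Z_{p_i}\cong\mathbb Z_M$. Each character of this group is a plane wave $e^{\mathrm i\xi\cdot u}$.

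Let $x(u)\in\{0,1\}^m$ be the concatenation of the $\lceil\log_2p_i\rceil$-bit expansions of the $z_i(u)$, padded with zeros. There is room because $\log_2M+r\le m$. The map $u\mapsto x(u)$ is injective.

**Definition 4.1.** An *additive scheme with exponent $\gamma$* is a random function
$$
F(x)=H\Big(\sum_{j=1}^tT_j\Big(a_j+\sum_{i=1}^mx_ib_{ij}\Big)\Big),\qquad x\in\{0,1\}^m,
$$
with the following properties.

- The $a_j$ and $b_{ij}$ belong to an abelian group $\Gamma$ with $2\le|\Gamma|\le\exp\{(\log m)^3\}$.
- $t\le m^{2-\gamma}$, $T_j:\Gamma\to\{0,\dots,|\Gamma|\}$, and $H:\mathbb Z\to\{\pm1\}$.
- The $a_j$ are independent, uniform on $\Gamma$, and independent of all the other ingredients.

**Theorem 4.2.** *There is a deterministic sequence $K_n=n^{o(1)}$ with the following property. Let $F$ be an additive scheme with exponent $\gamma$, and let $y(u)=F(x(u))$. With probability $1-o(1)$, there is a function*
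$$
\Psi(u)=\sum_{\nu=1}^Kc_\nu\cos(\xi_\nu\cdot u+\theta_\nu),\qquad c_\nu\ge0,\quad K+\sum_\nu c_\nu\le K_n,
$$
*in which each $e^{\mathrm i\xi_\nu\cdot u}$ is a character of $B$, such that $\Psi\le y$ on $B$ and $\Psi=y$ at all but $k/2$ points of $B$.*

We call $y$ *compressible* if such a $\Psi$ exists.

The starting point is that a function of a concentrated sum of bits agrees exactly, on most inputs, with a polynomial of low degree. Daniely (2016) used this for the hardness of learning halfspaces, and Alman and Williams (2017) used it for matrix non-rigidity.

We apply it twice, first to the outer sum and then to the inner sums. Composing the two polynomials would multiply their degrees and give nothing. Instead, we expand the outer polynomial in characters of $\Gamma^t$. Each character is a function of a *single* sum over the residues $z_i(u)$, and we approximate each one separately.

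### 4.2. From the sign pattern to a mixture

Write $\phi_s$ for the $N(0,s^2I_2)$ density. Put
$$
\sigma=\frac1{10},\qquad L=\frac{\min(L_1,L_2)}{2\ell},\qquad L'=\sqrt{L^2+\sigma^2},\qquad\varepsilon=\frac{L}{\Lambda^{1/4}\sqrt n}.
$$
The two lists of primes interlace, so $\min(L_1,L_2)^2\ge M/p_r$. Hence $ck\Lambda/\ell^4\le L^2\le k\Lambda$, and
$$
\varepsilon=n^{-(1-\alpha)/2+o(1)},\qquad\sqrt{k/n}\,\exp(\ell^\lambda)=o(\varepsilon).\tag{4.2}
$$
For $y:B\to[-1,1]$, define
$$
Y(x)=\sum_{u\in B}y(u)\phi_\sigma(x-u),\qquad\bar Y=\int Y\phi_L=\sum_{u\in B}y(u)\phi_{L'}(u),
$$
$$
f_y=\phi_L\,\{1+\varepsilon(Y-\bar Y)\}.
$$
Since $\sum_{u\in\mathbb Z^2}\phi_\sigma(x-u)\le C$, the function $f_y$ is a density lying between $\phi_L/2$ and $2\phi_L$.

**Theorem 4.3.** *If $y$ is compressible, there is $g_y\in\mathcal G_k$ on $\mathbb R^2$ with $\|g_y-f_y\|_1\le n^{-2}$.*

The saving comes from the fact that a plane wave oscillates in only one direction. It costs about $L$ Gaussian ridges, although it covers about $L^2$ cells. No such saving is available on the line.

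The lower bounds now follow from two observations. An estimate of $f_y$ with error $o(\varepsilon)$ reveals almost all the signs near the origin. But $\varepsilon$ is so small that deleting any one sign barely changes the law of the sample. An accurate estimator therefore predicts a sign that it was never shown.

## Appendix A. Proofs of Results in Section 2

We write the proofs of the lower bounds for $d=2$. For $d>2$, multiply every density by the standard Gaussian density in the other coordinates, and replace each square $Q_u$ below by $Q_u\times\mathbb R^{d-2}$.

Let $B_0=\{u\in\mathbb Z^2:\|u\|\le L\}$. Then $B_0\subset B$ and $|B_0|\ge L^2$. For $u\in B_0$ and integrable $f$, put
$$
Q_u=u+[-\tfrac12,\tfrac12]^2,\qquad D_u(f)=\frac1{\varepsilon\phi_L(u)}\int_{Q_u}(f-\phi_L).
$$

**Lemma A.1.** *For all $y:B\to[-1,1]$, $u\in B_0$ and integrable $f,f'$,*
$$
|D_u(f_y)+\bar Y-y(u)|\le0.1,\qquad\frac1{|B_0|}\sum_{v\in B_0}|D_v(f)-D_v(f')|\le\frac C\varepsilon\|f-f'\|_1.
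$$

*Proof.* On $Q_u$ we have $\phi_L/\phi_L(u)=1+O(1/L)$. Hence $D_u(f_y)+\bar Y=\int_{Q_u}Y+o(1)$. The numbers $\int_{Q_u}\phi_\sigma(x-v)\,dx$, $v\in\mathbb Z^2$, sum to one, and the term $v=u$ exceeds $0.99$. This gives the first bound. The second holds because the squares have disjoint interiors and $\phi_L(v)\ge c/L^2$ on $B_0$. ∎

### A.1. Proof of Theorem 2.1

**The function (2.1) is an additive scheme.** The polynomial $Z^\kappa+1$ has $\kappa$ distinct roots $\zeta_j$ in $\mathbb F_q$. Evaluation at these roots identifies the units of the ring with $(\mathbb F_q^*)^\kappa$, and the constant coefficient of a ring element $v$ equals $\kappa^{-1}\sum_jv(\zeta_j)$. So we take $\Gamma=\mathbb F_q^*$, $t=\kappa$, $a_j=a(\zeta_j)$ and $b_{ij}=s_i(\zeta_j)$. We let $T_j(g)\in\{1,\dots,q-1\}$ represent $\kappa^{-1}g$, and let $H$ reduce modulo $q$ and round.

**The predictor.** Suppose that a polynomial-time estimator violates (2.2) for all large $n$. By (4.2), its risk on $\mathcal G_k$ is uniformly $o(\varepsilon)$. Given $m$, take $n=2^m$, write $y(v)=F(x(v))$, and proceed as follows.

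1. Choose $u$ uniformly from $B_0$, and query $y(v)$ for all $v\in B\setminus\{u\}$. Let $y^u$ agree with $y$ off $u$ and vanish at $u$. Let $\bar Y^u$ be the corresponding value of $\bar Y$.
2. Draw $n$ observations from $f_{y^u}$, by rejection from $\phi_L$, and compute $\hat f$.
3. Estimate $\int_{Q_u}\hat f$ by Monte Carlo with $n^4$ draws, and let $\hat D_u$ be the resulting estimate of $D_u(\hat f)$.
4. Output $x(u)$ and the sign of $\hat D_u+\bar Y^u$.

If $\hat f$ comes with a sampler, step 3 uses the frequency of $Q_u$. If it comes with an evaluator, step 3 averages $\hat f$ at uniform points of $Q_u$, with Gaussian importance sampling in any extra coordinates. In either case the expected distance from the result to $\int_{Q_u}f_y$ is at most $\int_{Q_u}|\hat f-f_y|+n^{-2}$. For the evaluator, this follows by comparison with the same average of the bounded function $f_y$.

The estimator reads only polynomially many bits. Performing the sampling and arithmetic to polynomially many bits therefore changes the success probability by $o(1)$. The total running time is $n^{O(1)}=2^{O(m)}$.

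**Analysis.** By Theorem 4.2, $y$ is compressible with probability $1-o(1)$. Fix such a $y$. We have
$$
f_y-f_{y^u}=\varepsilon y(u)\,\phi_L\,\{\phi_\sigma(\cdot-u)-\phi_{L'}(u)\},
$$
and the term in braces has mean zero under $\phi_L$. Therefore
$$
n\int\frac{(f_y-f_{y^u})^2}{f_{y^u}}\le2n\varepsilon^2\int\phi_L(x)\phi_\sigma^2(x-u)\,dx\le\frac{Cn\varepsilon^2}{L^2}=C\Lambda^{-1/2}.
$$
By Pinsker's inequality and Theorem 4.3, the sample in step 2 is within total variation $o(1)$ of a sample from $g_y$, uniformly in $u$.

We may therefore analyze the predictor with a sample from $g_y$, which is independent of $u$. Then $\mathbb E\|\hat f-f_y\|_1=o(\varepsilon)$. Averaging over $u$ as in Lemma A.1 gives
$$
\mathbb E|\hat D_u-D_u(f_y)|\le\frac C\varepsilon\Big(\mathbb E\|\hat f-f_y\|_1+\frac{L^2}{n^2}\Big)=o(1).
$$
Also $|\bar Y^u-\bar Y|\le C/L^2$. By the first bound of Lemma A.1, the predictor is correct with probability $1-o(1)$. This contradicts $\mathsf H(\gamma)$. ∎

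### A.2. Proof of Theorem 2.2

Choose $\lambda<\beta<\gamma<1$. Let $F$ be the additive scheme of Lemma D.3, and put $y(u)=F(x(u))$. The signs $y(u)$ are uniform and $j$-wise independent for $j=2\lceil\ell^A\rceil$.

**One query.** Fix $h:\mathbb R^2\to[0,1]$. Put $\mu_0=\int h\phi_L$ and $v_0=\mu_0(1-\mu_0)$. Then
$$
\int hf_y-\mu_0=\varepsilon\sum_{u\in B}e_uy(u),\qquad e_u=\int(h(x)-\mu_0)\phi_L(x)\phi_\sigma(x-u)\,dx.
$$
By the Cauchy–Schwarz inequality,
$$
\sum_ue_u^2\le\sum_u\phi_{L'}(u)\int(h(x)-\mu_0)^2\phi_L(x)\phi_\sigma(x-u)\,dx\le\frac{Cv_0}{L^2}.
$$
The $j$th moment of $\sum_ue_uy(u)$ is the same as for independent signs, so it is at most $(j\sum_ue_u^2)^{j/2}$. Markov's inequality gives
$$
\mathbb P\Big\{\Big|\int hf_y-\mu_0\Big|>\frac14\sqrt{\frac{v_0}n}\Big\}\le(Cj\Lambda^{-1/2})^{j/2}\le e^{-2\ell^A}.\tag{A.1}
$$

Suppose that $y$ is compressible and that the event in (A.1) does not occur. Write $\mu=\int hg_y$, $v=\mu(1-\mu)$ and $\Delta=|\mu-\mu_0|$. Since $v_0\le v+\Delta$,
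$$
\Delta\le\frac14\sqrt{\frac vn}+\frac\Delta8+\frac1{8n}+\frac1{n^2}.
$$
It follows that $\Delta\le\max\{1/n,\sqrt{v/n}\}$. So $\mu_0$ is a valid answer for $g_y$.

**All queries.** Let the oracle for $g_y$ answer $\mu_0$ whenever this is valid, and the true mean otherwise. Fix the estimator's internal randomness, and run it with the answer $\mu_0$ to every query. This run produces a list of queries and an output $\hat f_0$, neither of which depends on $y$. By Theorem 4.2, (A.1) and a union bound, with probability $1-o(1)$ the pattern $y$ is compressible and the actual output is $\hat f_0$.

By pairwise independence and Chebyshev's inequality, two further events hold with probability $1-o(1)$. First, $|\bar Y|\le0.1$, since its variance is at most $C/L^2$. Second, $y(u)D_u(\hat f_0)\le0$ for at least a third of the points $u\in B_0$. At each such point, $|D_u(\hat f_0)-D_u(f_y)|\ge0.8$. Lemma A.1 and Theorem 4.3 now give $\|\hat f_0-g_y\|_1\ge c\varepsilon$.

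Averaging over the internal randomness, we find a fixed compressible $y$ with $\mathbb E\|\hat f-g_y\|_1\ge c\varepsilon/2$. The result follows from (4.2). ∎

### A.3. Proof of Theorem 2.3

In this proof $k\le n$ is arbitrary. For bounded $n$ we return $\hat f=0$ and enlarge $C_d$.

**The basis.** Let $\mathcal I$ consist of the intervals of length at least $1/n$ obtained from $I_0=[-n^2,n^2)$ by repeated bisection. There are $J\le C\ell$ levels. Put $\nu=\lceil\ell^2\rceil$.

For $I\in\mathcal I$, let $W_I$ be the space of functions that vanish off $I$ and are polynomials of degree less than $\nu$ on each half of $I$. For $I\ne I_0$, we also require orthogonality on $I$ to all polynomials of degree less than $\nu$. These spaces are mutually orthogonal and have dimension at most $2\nu$. Expansion in Legendre polynomials shows that each unit vector of $W_I$ is bounded by $2\nu|I|^{-1/2}$.

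Take tensor products of orthonormal bases of these spaces. Each box $R\in\mathcal I^d$ then carries at most $b=(2\nu)^d$ basis functions $\psi$, each bounded by $b|R|^{-1/2}$. There are $n^{O(1)}$ boxes, and each point lies in at most $J^d$ of them.

**Sparsity.** Consider a univariate $N(\mu,s^2)$ density with $|\mu|\le n$ and $1/n\le s\le n$. There are $O(\ell)$ dyadic intervals with length in $(s/2,s]$ that meet $[\mu-s\ell,\mu+s\ell]$. On each one, replace the density by its Taylor polynomial of degree $\nu-1$ at the midpoint. Elsewhere, replace it by zero.

Cauchy's estimate on a disc of radius $s$ bounds the uniform error by $Cn(2^{-\nu}+e^{-\ell^2/2})$, which is negligible. The approximation lies in the sum of the spaces $W_I$ over the strict ancestors $I$ of these consecutive intervals. There are $O(\ell)$ such ancestors.

Taking products and sums, we see that each $f\in\mathcal G_k^{\rm diag}$ is within negligible $L^1$ distance of a function $\tilde f$ spanned by the basis functions of a set $\mathcal S$ of at most $C_dk\ell^d$ boxes.

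**Thresholding.** For $\psi$ carried by $R$, put
$$
t_\psi=|R|^{1/2}\int\psi\tilde f,\qquad\hat t_\psi=\frac{|R|^{1/2}}n\sum_i\psi(X_i).
$$
Let $P_R=\int_Rf$, and let $\hat P_R$ be its empirical version. With $a=\ell/\sqrt n$ and $\rho(p)=a\sqrt p+a^2$, define
$$
\hat f=\sum_\psi\hat t_\psi\,\mathbf 1\{|\hat t_\psi|>3b\rho(\hat P_R)\}\,|R|^{-1/2}\psi.
$$
By Bernstein's inequality and a union bound, outside an event of negligible probability,
$$
|\hat P_R-P_R|\le\rho(P_R),\qquad|\hat t_\psi-t_\psi|\le b\rho(P_R)\quad\text{for all }R,\psi.\tag{A.2}
$$
The first inequality implies $|\hat P_R^{1/2}-P_R^{1/2}|\le2a$. Hence $\rho(\hat P_R)$ and $\rho(P_R)$ are within a factor of three of each other.

Consequently, every coefficient with $t_\psi=0$ is discarded, and every other coefficient is estimated with error at most $10b\rho(P_R)$. Since $\|\psi\|_1\le|R|^{1/2}$ and $\sum_RP_R\le J^d$,
$$
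\|\hat f-\tilde f\|_1\le10b^2\sum_{R\in\mathcal S}\rho(P_R)\le10b^2\Big(a\sqrt{|\mathcal S|J^d}+a^2|\mathcal S|\Big)\le C_d\sqrt{\frac kn}\,\ell^{5d+2}.
$$
The exceptional event contributes a negligible amount, because $\|\hat f\|_1\le b^2J^d$ always.

For the statistical query version, query $\mathbf 1_R$ and $(\mathbf 1_R+|R|^{1/2}\psi/b)/2$. Both take values in $[0,1]$ and have mean at most $P_R$. The answers, truncated at zero, give estimates of $P_R$ and $t_\psi$ that satisfy (A.2). ∎

## Appendix B. Proof of the Result in Section 3

*Proof of Theorem 3.1.* Suppose that such an estimator exists. Take $n=2^m$, let $F$ be given by (2.1), and put $y(u)=F(x(u))$. Identify $B$ with $\mathbb Z_M$, and set $\theta=\Lambda^{-1/4}y$.

If $y$ is compressible, then $\theta\in\Theta_{M,k}$, because $2K_n+k/2\le k$. By (4.1), the mean squared error per coordinate is then at most
$$
k\exp(\ell^\lambda)/M\le C\ell\exp(\ell^\lambda)/\Lambda=o(\Lambda^{-1/2}).
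$$
Hence, for uniform $u\in B$, the sign of $\hat\theta_u$ equals $y(u)$ with probability $1-o(1)$.

Replacing $\theta_u$ by zero changes the law of $V$ by at most $\Lambda^{-1/4}$ in total variation. The modified observation can be generated without querying $F$ at $x(u)$. Together with Theorem 4.2, this contradicts $\mathsf H(\gamma)$. ∎

## Appendix C. Proofs of the Main Approximation Results

### C.1. Proof of Theorem 4.2

Condition on every ingredient of $F$ except the $a_j$. Let $\delta=(\gamma-\beta)/3$, and write
$$
h(u)=\Big(a_j+\sum_ix_i(u)b_{ij}\Big)_{j\le t}\in\Gamma^t.
$$

**The outer sum.** Apply Lemma D.1 to $g\mapsto H(\sum_jT_j(g_j))$ on $\Gamma^t$, with $w=\lceil\ell^{1-\delta}\rceil$. We obtain $\Omega$, $P$, $Q$ and a bound $R_1\le\exp(\ell^{1-\delta+o(1)})$. The complement of $\Omega$ has relative size at most $\exp(-c\ell^{\gamma-2\delta})$.

Put $P_1=P-(R_1+1)Q$. Off $\Omega$ we have $P_1\le-1$. Therefore
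$$
P_1(h(u))\le y(u)\ \text{ for all }u\in B,\qquad\text{with equality if }h(u)\in\Omega.\tag{C.1}
$$
Each $h(u)$ is uniform on $\Gamma^t$, and $\gamma-2\delta>\beta$. So the expected number of $u\in B$ with $h(u)\notin\Omega$ is at most $k\Lambda\exp(-c\ell^{\gamma-2\delta})=o(k)$. With probability $1-o(1)$, there are at most $k/4$ such points.

Write $P_1=\sum_{\chi\in\mathcal X}c_\chi\chi$, where $\mathcal X$ is a set of at most $2R_1$ characters of $\Gamma^t$. Then $|c_\chi|\le\|P_1\|_\infty\le3R_1^2$.

**The inner sums.** Fix $\chi\in\mathcal X$. Each bit of $x(u)$ depends on at most one residue $z_i(u)$, and the values of $\chi$ are $|\Gamma|$th roots of unity. Hence
$$
\chi(h(u))=\chi(a_1,\dots,a_t)\exp\Big\{\frac{2\pi\mathrm i}{|\Gamma|}\sum_{i=1}^rT_i^\chi(z_i(u))\Big\}
$$
for some functions $T_i^\chi:\mathbb Z_{p_i}\to\{0,\dots,|\Gamma|-1\}$.

Apply Lemma D.1 to this function on $\prod_i\mathbb Z_{p_i}$, with $N=\max(|\Gamma|,p_r)$ and $w=\lceil\ell^{1-\delta/3}\rceil$. We obtain $\Omega_\chi\subset B$, functions $P_\chi$ and $Q_\chi$, and a common bound $R_2\le\exp(\ell^{1-\delta/3+o(1)})$. Since $r\le\ell$, each $\Omega_\chi$ has a complement of relative size at most $\exp(-\ell^{1-2\delta/3})$.

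The exponent $1-2\delta/3$ exceeds both $1-\delta$ and $\beta$. Thus the number of points outside $\bigcap_\chi\Omega_\chi$ is at most
$$
2R_1\,k\Lambda\exp(-\ell^{1-2\delta/3})\le k/4.
$$

**Assembly.** Define
$$
\Psi=\operatorname{Re}\sum_\chi c_\chi P_\chi-\Big(1+R_2\sum_\chi|c_\chi|\Big)\sum_\chi Q_\chi.
$$
On $\bigcap_\chi\Omega_\chi$ we have $\Psi=P_1\circ h$. Elsewhere some $Q_\chi$ is at least one, so $\Psi\le-1\le y$. By (C.1), $\Psi\le y$ everywhere, with equality at all but $k/2$ points.

The number of characters in $\Psi$ and the sum of the moduli of its coefficients are bounded by a fixed polynomial in $R_1$ and $R_2$. This bound is $n^{o(1)}$. Taking real parts gives the stated form. ∎

### C.2. Proof of Theorem 4.3

Extend $\Psi$ to $\mathbb Z^2$ by its formula, and put
$$
Y_\Psi(x)=\sum_{u\in\mathbb Z^2}\Psi(u)\phi_\sigma(x-u).
$$
Let $E=\{u\in B:\Psi(u)\ne y(u)\}$. Every lattice point outside $B$ has norm at least $L\ell$, so $K_n\sum_{u\notin B}\phi_{L'}(u)$ is negligible. Hence, up to negligible $L^1$ error,
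$$
f_y=(1-\varepsilon\bar Y)\phi_L+\varepsilon\phi_LY_\Psi+\varepsilon\sum_{u\in E}\{y(u)-\Psi(u)\}\,\phi_L\,\phi_\sigma(\cdot-u).\tag{C.2}
$$
Because $\Psi\le y$, the last sum is a nonnegative combination of at most $k/2$ Gaussian densities. They have means $uL^2/L'^2$ and covariance $(\sigma L/L')^2I_2$, which are admissible in $\mathcal G_k$.

By Poisson summation,
$$
Y_\Psi(x)=\sum_\nu c_\nu\sum_{\omega\in\xi_\nu+2\pi\mathbb Z^2}e^{-\sigma^2\|\omega\|^2/2}\cos(\omega\cdot x+\theta_\nu).
$$
Discarding the terms with $\|\omega\|>\ell$ causes negligible uniform error. What remains is a sum $\sum_jc_j'\cos(\omega_j\cdot x+\theta_j')$ of at most $CK_n\ell^2$ terms, with $c_j'\ge0$ and $W:=\sum_jc_j'\le CK_n$. The first two terms of (C.2) become
$$
(1-\varepsilon\bar Y-2\varepsilon W)\phi_L+\varepsilon\sum_jc_j'\,\phi_L(x)\{2+\cos(\omega_j\cdot x+\theta_j')\}.
$$
The first coefficient is positive, because $\varepsilon K_n\to0$ by (4.2).

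Apply Lemma D.2 to each term of the sum. We conclude that $f_y$ is within negligible $L^1$ distance of a nonnegative combination of at most
$$
1+CK_nL\ell^5+k/2
$$
admissible Gaussian densities. This number is at most $k$, since $L\le k^{1/2+o(1)}$. The total mass differs negligibly from one, and normalizing gives $g_y$. ∎

## Appendix D. Auxiliary Results

The first lemma is a form of the interpolation argument of Daniely (2016) and Alman and Williams (2017). The extra function $Q$ gives one-sided approximations, and hence nonnegative mixture weights.

**Lemma D.1.** *Let $G=G_1\times\dots\times G_t$ be a product of abelian groups of order at most $N$, where $N\ge2$. Let $T_j:G_j\to\{0,\dots,N\}$, and let $H:\mathbb Z\to\mathbb C$ satisfy $|H|\le1$. Put $b=\lceil\log_2(N+1)\rceil$. For each integer $w\ge1$, there are $\Omega\subset G$ and functions $P,Q$ on $G$ such that:*

1. *$|G\setminus\Omega|\le2b\,e^{-2w^2/t}|G|$.*
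2. *On $\Omega$, $P(g)=H(\sum_jT_j(g_j))$ and $Q=0$. Off $\Omega$, $Q\ge1$. If $H$ is real, so is $P$.*
3. *Each of $P$ and $Q$ is bounded in modulus by $R$ and is a linear combination of at most $R$ characters, where $R=\exp\{Cwb\log(tN)\}$ and $C$ is universal.*

*Proof.* For $0\le i<b$, let $S_i(g)$ be the sum over $j$ of the $i$th binary digit of $T_j(g_j)$. Under the uniform law on $G$, this is a sum of $t$ independent bits. Let $I_i$ be the set of integers in $[0,t]$ within distance $w$ of its mean. Put $\Omega=\{g:S_i(g)\in I_i\text{ for all }i\}$. Hoeffding's inequality gives (1).

Take the tensor-product Lagrange interpolant of $(s_i)\mapsto H(\sum_i2^is_i)$ on $\prod_iI_i$, and let $P(g)$ be its value at $(S_i(g))$. Let
$$
Q=\sum_i\prod_{v\in I_i}(S_i-v)^2.
$$
The $S_i$ are integer-valued, so (2) holds. Moreover, $|P|\le\{(2w+1)t^{2w}\}^b$ and $Q\le bt^{4w+2}$.

Both functions have total degree at most $D=6wb$ in the $S_i$. Each is therefore a sum of functions of at most $D$ coordinates of $g$. Its Fourier expansion involves only characters that are nontrivial on at most $D$ factors, and there are at most $(tN)^D$ of these. This proves (3). ∎

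**Lemma D.2.** *Uniformly over $\|\omega\|\le\ell$ and $\theta\in\mathbb R$, the function $\phi_L(x)\{2+\cos(\omega\cdot x+\theta)\}$ is within negligible $L^1$ distance of a nonnegative combination of at most $5L\ell^3$ Gaussian densities admissible in $\mathcal G_k$.*

*Proof.* Let $\varphi$ be the standard normal density on $\mathbb R$. Poisson summation gives, uniformly in $s$,
$$
\frac1\ell\sum_{v\in\ell^{-1}\mathbb Z}\{2+\sqrt e\cos(v+\theta)\}\,\varphi(s-v)=2+\cos(s+\theta)+O(e^{-\ell^2}).
$$
The coefficients are positive because $\sqrt e<2$. Put $s=\omega\cdot x$, multiply by $\phi_L(x)$, and keep only the terms with $|v|\le2L\ell^2$. If $\|x\|\le L\ell$, then $|s|\le L\ell^2$, so the omitted terms are negligible. The region $\|x\|>L\ell$ has negligible mass under $\phi_L$.

Each product $\phi_L(x)\varphi(\omega\cdot x-v)$ is a multiple of a Gaussian density with inverse covariance $L^{-2}I_2+\omega\omega^\top$ and mean $v\omega/(L^{-2}+\|\omega\|^2)$. Its covariance eigenvalues lie in $[(1+\ell^2)^{-1},L^2]$. Its mean has norm at most $|v|L/2\le L^2\ell^2\le n$. ∎

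**Lemma D.3.** *Fix $\gamma\in(0,1)$, and let $s=\lceil(\log m)^{3/2}\rceil$. For large $m$ there is an additive scheme with exponent $\gamma$ whose values at any $3^s$ distinct points are independent uniform signs.*

Note that $3^s$ eventually exceeds every fixed power of $m$.

*Proof.* We use Theorem 3.3 of Guruswami, Umans and Vadhan (2009), in the following form. Let $E$ be irreducible of degree $m$ over $\mathbb F_q$. For a polynomial $p$ of degree less than $m$ and $v\in\mathbb F_q$, put
$$
h_v(p)=\big((p^{3^i}\bmod E)(v)\big)_{0\le i<s}\in\mathbb F_q^s.
$$
Then every set $S$ of at most $3^s$ such polynomials satisfies
$$
|\{(v,h_v(p)):v\in\mathbb F_q,\ p\in S\}|\ge\{q-2(m-1)s\}\,|S|.\tag{D.1}
$$

Choose $q$ to be a power of three in $(4ms,12ms]$. Cubing is then additive, so each $h_v$ is additive. This linearization of the construction is due to Cheraghchi (2010).

Let $\Gamma=\mathbb F_q^s$ and $p_x(Z)=\sum_ix_iZ^{i-1}$. Choose independent uniform functions $T_v:\Gamma\to\{0,1\}$ and independent uniform $a_v\in\Gamma$. Define
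$$
F(x)=(-1)^{\sum_vT_v(a_v+h_v(p_x))}.
$$
Here $t=q\le m^{2-\gamma}$ and $\log|\Gamma|\le(\log m)^3$ for large $m$. So $F$ is an additive scheme.

Independence follows by the unique-neighbor argument of Siegel (2004). For a nonempty set $S$ of at most $3^s$ inputs, the right side of (D.1) exceeds $q|S|/2$. Some pair $(v,h_v(p_x))$ therefore arises from exactly one $x\in S$. The corresponding random bit occurs exactly once in $\prod_{x\in S}F(x)$, so this product has mean zero. Since this holds for every such $S$, the values are $3^s$-wise independent and uniform. ∎

We use this function only against statistical queries. Expansion alone does not imply hardness for general algorithms (Błasiok et al., 2026), and Theorem 2.1 relies on its separate hypothesis.
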